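\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Can a Budget Buy More Than Greedy?\\
A $(3/4-\delta)$ Guarantee for Costed Correctors in an Undirected Swarm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
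\maketitle

\begin{abstract}
Oracles of different prices and strengths can be pinned to the nodes of a consensus network to lower its
\emph{coherence} $H(R)=\tr M(R)^{-1}$. Itkin showed that the reduction in $H$ is submodular, so a
cost-benefit greedy obtains a $1-1/e$ share of the best reduction that a budget allows. We ask whether more
is possible. On every undirected graph, with arbitrary costs and strengths, we obtain a $3/4-\delta$ share
within the same budget, deterministically and in polynomial time for each fixed $\delta>0$. Greedy cannot
match this: its worst-case share is at most $19/27$. The method is a determinantal distribution over
placements that supplies its own upper bound on the optimum. In the same setting it meets any feasible
coherence target at no more than $2+\delta$ times the least possible spend, where the greedy guarantee is
logarithmic. The gain depends on symmetry. On directed graphs the share $1-1/e$ is still attainable, and
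exceeding it by any constant is NP-hard, even for identical oracles.
\end{abstract}

\section{Introduction}\label{sec:intro}

A swarm of weak agents that average their neighbours' beliefs can be pulled toward the truth by attaching
strong correctors, or \emph{oracles}, to some of its nodes. Oracles differ in price and strength, and their
effect depends on where they sit. Itkin \cite{Itkin} formulated the choice as a knapsack problem on a
grounded Laplacian. He proved that the error reduction is monotone and submodular, and deduced that
cost-benefit greedy attains $1-1/e$ of the optimum. That constant holds for every monotone submodular
function and uses nothing else about consensus. This leaves a question: \emph{does the structure of a
consensus network let a fixed budget buy more than submodularity alone guarantees?}

It does when influence is symmetric. We draw the placement from a determinantal distribution, in which
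oracles that would correct the same error repel each other. The expected value and cost of the draw are known
in closed form. Our main observation is that the matrix giving its inclusion probabilities also gives an
affine upper bound on the value of \emph{every} placement. Evaluated at those probabilities, the bound is at
most $4/3$ times the expected value of the draw. Its coefficients then tell us how to adjust the
distribution.

\noindent There are four contributions. The first three concern undirected graphs, with arbitrary positive
costs and strengths.
\begin{itemize}
\item \textbf{An affine certificate} (Theorem~\ref{thm:cert}): each of our determinantal distributions
yields an explicit upper bound on all placements, tied to its own expected value.
\item \textbf{A budgeted $(3/4-\delta)$ placement} (Theorem~\ref{thm:main}): for fixed $\delta>0$, a
deterministic polynomial-time algorithm improves the $1-1/e\approx0.632$ of \cite[Theorem~2]{Itkin} without
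overspending. A new algorithm is needed, since greedy with seeds of any fixed size cannot guarantee more than
$19/27\approx0.704$ (Proposition~\ref{prop:greedy}).
\item \textbf{The frontier within a factor $2+\delta$} (Theorem~\ref{thm:curve},
Corollary~\ref{cor:frontier}): for $1\le t\le2$, spending $t+\delta$ times the budget secures a $t-t^2/4$
share of the optimum, up to an exponentially small additive error. At $t=2$ this removes the logarithmic
factor from the cost of meeting a target.
\item \textbf{The exact threshold for directed swarms} (Theorem~\ref{thm:directed}): in this case, left open
in \cite{Itkin}, the best constant achievable in polynomial time is $1-1/e$ unless $\mathrm P=\mathrm{NP}$.
\end{itemize}

\section{Related work}\label{sec:related}
We draw on four lines of work. For arbitrary costs on general graphs, the best published guarantees we know
are the $1-1/e$ share and the logarithmic cover factor stated in \cite{Itkin}.

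\emph{Leader and sensor selection.} Diminishing returns for the trace of an inverse grounded Laplacian have
been established for leader selection \cite{Clark,Mackin}, Gaussian free fields \cite{MS} and current-flow
closeness \cite{Li}. Matrix versions are due to Friedland and Gaubert \cite{FG} and Chen and Wei
\cite{ChenWei}. Colbrook \cite{Colbrook} shows that diagonal dominance cannot replace their sign condition.
For unit costs and infinitely strong pins, Mahalanabis and \v{S}tefankovi\v{c} \cite{MS} also give
NP-hardness, a logarithmic cover factor, and an approximation scheme at bounded treewidth. We use the same
sign condition and place no restriction on the topology.

\emph{Submodular maximization.} The greedy ratio \cite{NWF}, its knapsack form \cite{Sviridenko} and the
cover bound \cite{Wolsey} are classical, and $1-1/e$ is optimal for coverage functions \cite{Feige}. Bounded
curvature allows more \cite{SVW,Yoshida}. It gives no uniform gain here, because one strong pin can make
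another almost worthless. Our treatment of expensive oracles is the usual partial enumeration
\cite{Sviridenko,KST}.

\emph{Determinantal sampling.} Determinantal rounding is used in experimental design \cite{NST,DLM}, with
guarantees that depend on the dimension or the effective dimension. Fornace and Lindsey \cite{FL} compare
greedy column selection with determinantal sampling, including for Laplacians. The expectation formula we use
is due to Mutn\'y, Derezi\'nski and Krause \cite{MDK}. Our certificate is related to perspective bounds for
quadratics with indicator variables \cite{FrG,AG}, and it uses the parallel sum of Anderson and Duffin
\cite{AD}. The new step is to split the quadratic form by the sampler's own matrix, which gives a constant
ratio against the optimum at every budget.

\emph{Hitting short cycles.} Guruswami and Lee \cite{GL} prove hardness of cycle transversal by replacing
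vertices with clouds and planting sparse random copies of a cycle. We adapt that idea to a coverage gap and
then express the count of short cycles as a coherence reduction.

\section{Model}\label{sec:model}

\emph{Swarm and correctors.} We follow \cite{Itkin}. The $N$ agents are the nodes $V$ of a graph with
Laplacian $L$, and $M_0=L+\kappa I$ with $\kappa>0$. Each candidate $i\in\Oc=\{1,\dots,n\}\subseteq V$ has a
cost $c_i>0$ and a strength $w_i>0$. For a placement $R\subseteq\Oc$ put
\[
  M(R)=M_0+\sum_{i\in R}w_ie_ie_i^\top,\qquad H(R)=\tr M(R)^{-1},\qquad \rho(R)=H(\varnothing)-H(R).
\]
Write $c(R)=\sum_{i\in R}c_i$ and $\Delta_i(R)=\rho(R\cup\{i\})-\rho(R)$. We need no law linking $w_i$ to
$c_i$. Outside the directed results we need only the following property of $M_0$.

\begin{assumption}[symmetric coupling]\label{ass:sym}
$M_0$ is a \emph{Stieltjes matrix}: it is symmetric and positive definite, with nonpositive off-diagonal
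entries.
\end{assumption}

This covers $L+\kappa I$ for every undirected graph with nonnegative edge weights. The inverse of a Stieltjes
matrix is entrywise nonnegative \cite{BP}. The function $\rho$ is strictly increasing, by the
Sherman--Morrison formula, and submodular (\cite[Theorem~1]{Itkin}; \ref{app:directed} includes a proof).
Committing to a seed $T$ replaces $M_0$ by $M(T)$, which is again Stieltjes. We call the result the
\emph{residual instance}; its objective is $\rho(T\cup R)-\rho(T)$.

\emph{The two problems.} All inputs and parameters are rational, and $\mathcal L$ denotes their total bit
length.
\begin{problem}[best reduction within a budget]\label{prob:primal}
$\rho^\star(B)=\max\{\rho(R):c(R)\le B\}$.
\end{problem}
\begin{problem}[least spend for a target]\label{prob:dual}
$B^\star(\varepsilon)=\min\{c(R):H(R)\le\varepsilon\}$, for $\varepsilon\ge H(\Oc)$.
\end{problem}

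\section{Determinantal structure}\label{sec:structure}

We first absorb the strengths into one $n\times n$ kernel. With $\Sigma=M_0^{-1}$ and
$W=\diag(w_1,\dots,w_n)$, define
\[
  \Gamma=\Sigma_{\Oc\Oc}+W^{-1},\qquad h_v=\Sigma_{\Oc v}\in\R^n\quad(v\in V),\qquad
  C=\sum_{v\in V}h_vh_v^\top .
\]

\begin{lemma}[kernel form]\label{lem:kernel}
The matrix $\Gamma^{-1}$ is Stieltjes. For $R\subseteq\Oc$, let $u_v\in\R^n$ equal
$(\Gamma_{RR})^{-1}(h_v)_R$ on $R$ and zero elsewhere. Then $u_v\ge0$ entrywise, and
\[
  \rho(R)=\tr\big((\Gamma_{RR})^{-1}C_{RR}\big)=\sum_{v}\big(2u_v^\top h_v-u_v^\top\Gamma u_v\big).
\]
\end{lemma}

For $q\in\R^n_{>0}$ put $Q=\diag(q)$ and $P=(\Gamma^{-1}+Q)^{-1}$. The \emph{determinantal placement} with
weights $q$ is the random set $S\subseteq\Oc$ with
\begin{equation}\label{eq:dpp}
  \Pr(S=R)=\frac{\det(\Gamma_{RR})\prod_{i\in R}q_i}{\det(I+\Gamma Q)} .
\end{equation}

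\begin{lemma}[moments; cf.\ \cite{MDK}]\label{lem:moments}
The inclusion probabilities of \eqref{eq:dpp} are $\pi_i=q_iP_{ii}$. Moreover,
\[
  \Var c(S)\le\sum_ic_i^2\pi_i,\qquad F(q):=\E\rho(S)=\sum_vh_v^\top(\Gamma+Q^{-1})^{-1}h_v .
\]
\end{lemma}

Both lemmas are proved in \ref{app:basic}. We now compare $F(q)$ with an arbitrary placement. The parameter
$t$ below will be the ratio of our spend to the competitor's, and
\[
  \alpha(t)=t-t^2/4,\qquad\text{so that}\quad\alpha(1)=3/4,\quad\alpha(2)=1 .
\]

\begin{theorem}[affine certificate]\label{thm:cert}
Let Assumption~\ref{ass:sym} hold, and let $q\in\R^n_{>0}$ and $t\in(0,2]$. Put $Z=\Gamma-P+tQ^{-1}$,
$\nu_v=Z^{-1}h_v$, and
\begin{equation}\label{eq:prices}
  a_0=\sum_v\nu_v^\top(\Gamma-P)\nu_v,\qquad
  a_i=\frac{t^2}{q_i^2P_{ii}}\sum_v\nu_{v,i}^2\quad(i\in\Oc).
\end{equation}
Then
\begin{itemize}
\item[\textup{(i)}] $\rho(R)\le a_0+\sum_{i\in R}a_i$ for every $R\subseteq\Oc$;
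\item[\textup{(ii)}] $a_0+t^{-1}\sum_{i\in\Oc}\pi_ia_i\le F(q)/\alpha(t)$.
\end{itemize}
\end{theorem}
\begin{proof}
Since $\Gamma^{-1}+Q\succeq\Gamma^{-1}$, we have $\Gamma-P\succeq0$ and hence $Z\succ0$. Since
$\Gamma^{-1}+Q$ is Stieltjes, $P$ is entrywise nonnegative.

(i) Fix $v$ and drop it from the notation. The vector $u$ of Lemma~\ref{lem:kernel} is nonnegative and
supported on $R$, so $u^\top Pu\ge\sum_{i\in R}P_{ii}u_i^2$. Substitute $h=(\Gamma-P)\nu+tQ^{-1}\nu$ and
complete the squares:
\begin{align*}
  2u^\top h-u^\top\Gamma u
  &\le 2u^\top(\Gamma-P)\nu-u^\top(\Gamma-P)u+\sum_{i\in R}\Big(\frac{2t\nu_i}{q_i}u_i-P_{ii}u_i^2\Big)\\
  &\le \nu^\top(\Gamma-P)\nu+\sum_{i\in R}\frac{t^2\nu_i^2}{q_i^2P_{ii}} .
\end{align*}
Summing over $v$ gives (i).

(ii) Since $\pi_i=q_iP_{ii}$, the left side equals $\sum_v\nu_v^\top Z\nu_v=\sum_vh_v^\top Z^{-1}h_v$. For
any $y\in\R^n$ and $s\in\R$,
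\[
  y^\top Py=\max_z\Big[\big(2(1-s)y^\top z-z^\top\Gamma^{-1}z\big)+\big(2sy^\top z-z^\top Qz\big)\Big]
  \le(1-s)^2y^\top\Gamma y+s^2y^\top Q^{-1}y .
\]
At $s=t/2$ both $1-(1-s)^2$ and $t-s^2$ equal $\alpha(t)$. Therefore
\begin{equation}\label{eq:Z}
  Z\succeq\alpha(t)\,(\Gamma+Q^{-1}).
\end{equation}
Invert \eqref{eq:Z} and apply Lemma~\ref{lem:moments}.
\end{proof}

\begin{remark}[where the constant comes from]\label{rem:tight}
At $t=1$, the draw \eqref{eq:dpp} keeps $3/4$ of the expected value of any random placement with the same
inclusion probabilities. The proof gives this for each agent $v$ separately, and in that form the constant is
sharp. Take a star whose $n$ leaves are the candidates, with edge weights and strengths $2$, and an anchor
$1/2$ at the centre only. Then $\Gamma=I+2\cdot\one\one^\top$, and the centre has $h_v=2\cdot\one$. Any one
leaf lowers its variance by $4/3$. With $q_i=1/(2n)$ and $n\to\infty$, the expected size of $S$ and the
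expected reduction at the centre both tend to $1$.
\end{remark}

\section{Budgeted placement}\label{sec:placement}

Let $R^\star$ be optimal for a budget $b$, and write $a=(a_1,\dots,a_n)$. By Theorem~\ref{thm:cert}, either
$F(q)\ge\alpha(t)\rho(R^\star)$, or $t\sum_{i\in R^\star}a_i>\pi^\top a$. In the second case $a$ points from
$\pi$ toward $t\one_{R^\star}$, although $R^\star$ is unknown. Algorithm~\ref{alg:search} follows that
direction by multiplicative updates, in the manner of Littlestone's Winnow \cite{Littlestone}.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{$\Gamma$, $C$, costs $c$; budget $b$; scale $B$; parameters $t,\eta,\zeta$.}
$q\leftarrow\one$;\quad $\beta\leftarrow\eta/(2n)$;\quad $\xi\leftarrow\beta/(6n)$\;
\For{\normalfont more rounds than the bound \eqref{eq:rounds}}{
  \eIf{$c^\top\pi>tb+\eta B$}{
    $d\leftarrow-c/\|c\|_1$ \tcp*{expected cost too high}
  }{
    record $q$, and compute $a$ from \eqref{eq:prices}\;
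    $d\leftarrow a/\|a\|_1$, with entries below $\xi$ set to zero\;
  }
  $q_i\leftarrow q_i\exp(\beta d_i)$ for all $i$\;
}
\Return the recorded $q$ of largest $F(q)$\;
\caption{Search for the weights of a determinantal placement.}
\label{alg:search}
\end{algorithm}

\begin{lemma}[finding the weights]\label{lem:search}
Let $t\in(0,2]$, $\eta\in(0,1]$, $\zeta>0$ and $0\le b\le B$, and suppose every $c_i\le B$. In time
$\mathrm{poly}(\mathcal L,1/\eta)$, Algorithm~\ref{alg:search} finds $q$ with
\[
  \E c(S)\le tb+\eta B,\qquad F(q)\ge\alpha(t)\rho^\star(b)-\zeta .
\]
\end{lemma}

\begin{lemma}[rounding without loss of value]\label{lem:round}
Let $\eta\in(0,1]$, and suppose every $c_i\le\eta^3B/30$. Given $q$ with $\E c(S)\le3B$, one can find in
deterministic polynomial time a placement $R$ with $\rho(R)\ge F(q)$ and $c(R)\le\E c(S)+3\eta B$.
\end{lemma}

The proofs are in \ref{app:alg}. When every $c_i\le\eta^3B/30$, the two lemmas together return a placement
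with
\begin{equation}\label{eq:core}
  c(R)\le tb+4\eta B,\qquad \rho(R)\ge\alpha(t)\rho^\star(b)-\zeta .
\end{equation}
Enumerating the expensive oracles removes the condition on the costs.

\begin{theorem}[$(3/4-\delta)$ budgeted placement]\label{thm:main}
Let Assumption~\ref{ass:sym} hold and let $\delta\in(0,3/4)$. For arbitrary positive costs and strengths, a
deterministic algorithm running in time $n^{O(1/\delta^4)}\,\mathrm{poly}(\mathcal L,1/\delta)$ returns $R$
with
\[
  c(R)\le B,\qquad \rho(R)\ \ge\ (3/4-\delta)\,\rho^\star(B).
\]
\end{theorem}
\begin{proof}
Discard candidates that cost more than $B$; we may assume some remain. Set
\[
  \eta=\delta/6,\quad t=1-4\eta,\quad m=\lceil30/\eta^3\rceil,\quad g=\lceil1/\eta\rceil,\quad
  \zeta=\eta\max_i\rho(\{i\})\le\eta\rho^\star(B).
\]
Enumerate all seeds $T$ with $|T|\le gm$ and $B_T:=B-c(T)\ge0$. In the residual instance keep the candidates
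of cost at most $B_T/m$. If there are any, extend $T$ by the placement \eqref{eq:core}, with both budget and
scale equal to $B_T$. The extension costs at most $(t+4\eta)B_T=B_T$. Return the best set found.

Let $R^\star$ be optimal. If $|R^\star|\le gm$, it is one of the seeds. Otherwise split its $gm$ most
expensive members into groups $R_1,\dots,R_g$ of size $m$. Submodularity gives
$\sum_j\big(\rho(R^\star)-\rho(R^\star\setminus R_j)\big)\le\rho(R^\star)$, so some
$R'=R^\star\setminus R_j$ has $\rho(R')\ge(1-\eta)\rho(R^\star)$. Let $T$ be the union of the other groups.
Each member of $R'\setminus T$ costs at most $c(R_j)/m\le B_T/m$, and $c(R'\setminus T)\le B_T$. Thus
$R'\setminus T$ is feasible in the residual instance, and this seed yields at least
\[
  \rho(T)+\alpha(t)\big(\rho(R')-\rho(T)\big)-\zeta\ \ge\ \big(\alpha(t)(1-\eta)-\eta\big)\rho(R^\star).
\]
Since $\alpha(t)\ge3/4-4\eta$, the factor is at least $3/4-6\eta$.
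\end{proof}

Could a sharper analysis of greedy give the same bound? Cost-benefit greedy enumerates seeds of bounded size
and extends each by the largest ratio $\Delta_i(R)/c_i$ while the budget allows. It falls short even under
the concave cost--quality law assumed in \cite{Itkin}.

\begin{proposition}[a ceiling for greedy]\label{prop:greedy}
For every fixed seed size and every $\delta>0$, there is an instance on which cost-benefit greedy obtains at
most $(19/27+\delta)\rho^\star(B)$. The graph is connected and unweighted, $M_0=L+\kappa I$, and
$w_i=w(c_i)$ for a strictly increasing concave $w$.
\end{proposition}
\begin{proof}[Proof idea]
Each of many clusters can be corrected almost completely by one oracle of cost $1$. Greedy first spends $2/3$
per cluster on cheaper oracles, which that one would make redundant. See \ref{app:greedy}.
\end{proof}

\section{The budget--correctness frontier}\label{sec:frontier}

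The generic greedy guarantee at $t$ times the budget is $1-e^{-t}$. It never reaches $1$, which is why the
generic bound for Problem~\ref{prob:dual} has a logarithm. The curve $\alpha(t)$ reaches $1$ at $t=2$.

\begin{theorem}[value against spend]\label{thm:curve}
Let Assumption~\ref{ass:sym} hold, and let $t\in[1,2]$, $\delta\in(0,1]$ and $\zeta>0$. A deterministic
algorithm running in time $n^{O(1/\delta^3)}\,\mathrm{poly}(\mathcal L,1/\delta)$ returns $R$ with
\[
  c(R)\le(t+\delta)B,\qquad \rho(R)\ge(t-t^2/4)\,\rho^\star(B)-\zeta .
\]
The running time depends on $\zeta$ only through its bit length.
\end{theorem}
\begin{proof}
Put $\eta=\delta/4$, and call a candidate expensive if $c_i>\eta^3B/30$. Enumerate all sets $T$ of expensive
candidates with $c(T)\le B$; each has at most $30/\eta^3$ members. Apply \eqref{eq:core} to the inexpensive
candidates of the residual instance, with budget $b=B-c(T)$ and scale $B$. The total cost is at most
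$c(T)+tb+\delta B\le(t+\delta)B$. When $T$ is the expensive part of an optimum, the value is at least
$\rho(T)+\alpha(t)(\rho^\star(B)-\rho(T))-\zeta\ge\alpha(t)\rho^\star(B)-\zeta$.
\end{proof}

\begin{corollary}[the frontier within $2+\delta$]\label{cor:frontier}
Let Assumption~\ref{ass:sym} hold and fix $\delta\in(0,1]$. For every $\varepsilon\ge H(\Oc)$, a
deterministic polynomial-time algorithm returns $R$ with $H(R)\le\varepsilon$ and
$c(R)\le(2+\delta)B^\star(\varepsilon)$.
\end{corollary}
\begin{proof}
If $H(\varnothing)\le\varepsilon$, return $\varnothing$. By Cramer's rule and Hadamard's inequality, each
$H(R)-\varepsilon$ is a rational with denominator at most $2^\ell$, where $\ell=\mathrm{poly}(\mathcal L)$
does not depend on $R$. With $\zeta=2^{-\ell-1}$, the inequality $H(R)\le\varepsilon+\zeta$ therefore forces
$H(R)\le\varepsilon$.

Run Theorem~\ref{thm:curve} with $t=2$ and accuracy $\delta/4$ at the budgets $(1+\delta/4)^j\min_ic_i$,
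$j=0,1,\dots$, up to the first that exceeds $c(\Oc)$. Return the cheapest output that meets the target. One
budget lies in $[B^\star,(1+\delta/4)B^\star]$. Its output meets the target and costs at most
$(2+\delta/4)(1+\delta/4)B^\star\le(2+\delta)B^\star$.
\end{proof}

\begin{remark}[infinitely strong pins]
The same proofs allow $w_i=\infty$, meaning that the pin deletes row and column $i$. Set $1/w_i=0$. The
kernel $\Gamma$ remains positive definite, Lemma~\ref{lem:kernel} and submodularity follow by continuity, and
all marginal gains remain positive. Corollary~\ref{cor:frontier} thus also replaces the logarithmic cover
factor for Gaussian free fields in \cite{MS} by $2+\delta$.
\end{remark}

\section{Directed swarms}\label{sec:directed}

In the directed model of \cite{Itkin}, $A_{ij}\ge0$ is the weight with which agent $j$ feeds agent $i$, and
$M_0=D_{\mathrm{in}}-A+\kappa I$ with $D_{\mathrm{in}}=\diag(A\one)$. The definitions of $H$ and $\rho$ are
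unchanged. The resolvent is still entrywise nonnegative, but the quadratic forms behind
Theorem~\ref{thm:cert} are lost. No other argument can recover the improvement unless
$\mathrm P=\mathrm{NP}$.

\begin{theorem}[the directed threshold]\label{thm:directed}
Consider Problem~\ref{prob:primal} on directed swarms, with the candidate set given in the input.
\begin{itemize}
\item[\textup{(i)}] The reduction $\rho$ is monotone and submodular, so cost-benefit greedy with seeds of
size at most three attains $(1-1/e)\rho^\star(B)$.
\item[\textup{(ii)}] For every $\delta\in(0,1/e)$ it is NP-hard to attain $(1-1/e+\delta)\rho^\star(B)$. This
holds on unweighted digraphs with unit costs and a common strength $w$, where $w$, $\kappa$ and the degree
bound depend only on $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}[Proof idea]
The coherence is a sum over closed walks, and a pin damps the walks through its node. This gives (i), as in
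the known case of infinitely strong pins \cite{FG,Colbrook}. For (ii) we represent the elements of a coverage
instance by short directed cycles and make all other closed walks negligible. See \ref{app:directed}.
\end{proof}

\section{Conclusion}\label{sec:conc}
Submodularity understates what can be guaranteed in an undirected swarm. For any fixed $\delta>0$, a
determinantal placement and its certificate secure $3/4-\delta$ of the optimal reduction within the budget,
and meet any feasible target at $2+\delta$ times the least spend. Both results hold for arbitrary costs and
strengths. In a directed swarm the generic constant $1-1/e$ is already optimal, unless
$\mathrm P=\mathrm{NP}$.

\section{Limitations}\label{sec:lim}
We do not know the best constant on undirected graphs. Remark~\ref{rem:tight} limits our analysis and is not
a hardness result. The exact ratio of greedy, between $1-1/e$ and $19/27$, is also open. The enumeration in
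Theorem~\ref{thm:main} has a large exponent; it is unnecessary when every oracle costs at most a small
constant times $\delta^3B$. That theorem approximates the reduction $\rho$, and it does not give a
multiplicative bound on the remaining error $H$. We treat only the linear model and report no experiments.

\appendix
\renewcommand{\thesection}{Appendix~\Alph{section}}

\section{Proofs of Lemmas~\ref{lem:kernel} and~\ref{lem:moments}}\label{app:basic}

\emph{Kernel form.} The Woodbury identity gives
$M(R)^{-1}=\Sigma-\Sigma_{VR}(\Gamma_{RR})^{-1}\Sigma_{RV}$. Taking traces yields the first formula for
$\rho$. The second follows from $u_v^\top\Gamma u_v=u_v^\top h_v$. Restricting the identity to the rows in
$R$ gives
\[
  \big(M(R)^{-1}\big)_{RV}=(W_{RR})^{-1}(\Gamma_{RR})^{-1}\Sigma_{RV},
\]
so $u_{v,i}=w_i(M(R)^{-1})_{iv}\ge0$ for $i\in R$. Now take $R=\Oc$, restrict to the columns in $\Oc$, and
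use $\Sigma_{\Oc\Oc}=\Gamma-W^{-1}$. The result rearranges to
$\Gamma^{-1}=W-W(M(\Oc)^{-1})_{\Oc\Oc}W$, whose off-diagonal entries are nonpositive. Also $\Gamma\succ0$.

\emph{Moments.} For an $n\times n$ matrix $X$ and sets $T\subseteq J\subseteq\Oc$, expansion in principal
minors gives
\begin{equation}\label{eq:minors}
  \sum_{T\subseteq R\subseteq J}\det X_{RR}=\det\big(X+\diag(\one_{J\setminus T})\big)_{JJ}.
\end{equation}
In particular \eqref{eq:dpp} sums to one. It is an exponential family in $\theta_i=\log q_i$, with
log-partition function $\log\det(I+\Gamma Q)=\log\det\Gamma+\log\det(\Gamma^{-1}+Q)$. The gradient of this
function is $\pi_i=q_iP_{ii}$. Its Hessian is the covariance matrix of $\one_S$, with off-diagonal entries
$-q_iq_jP_{ij}^2\le0$. This gives the variance bound.

By Lemma~\ref{lem:kernel}, the derivative of $\det(\Gamma+sC)_{RR}$ at $s=0$ is $\det(\Gamma_{RR})\rho(R)$.
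Hence
\[
  \E\rho(S)=\frac{\mathrm d}{\mathrm ds}\Big|_{s=0}\log\det\big(I+(\Gamma+sC)Q\big)
  =\tr\big((\Gamma+Q^{-1})^{-1}C\big).
\]

\section{Proofs of Lemmas~\ref{lem:search} and~\ref{lem:round}}\label{app:alg}

\emph{Large weights have small coefficients.} Put $\omega=\tr\Gamma^{-1}$ and $\alpha=\alpha(t)$. By
\eqref{eq:Z}, $Z\succeq(\alpha/\omega)I$, so $\sum_v\|\nu_v\|^2\le\omega^2\tr C/\alpha^2$. Also
$P\succeq(\omega I+Q)^{-1}$, so $q_iP_{ii}\ge1/2$ when $q_i\ge\omega$. Since $t/\alpha\le2$,
\begin{equation}\label{eq:small}
  q_i\ge\omega\quad\Longrightarrow\quad a_i\le8\omega^2\tr C/q_i .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Every recorded $q$ satisfies the cost bound. Let $R^\star$ be optimal for $b$, and suppose that no recorded
$q$ has $F(q)\ge\alpha\rho(R^\star)-\zeta$. Put $y=t\one_{R^\star}+\beta\one\in(0,3]^n$ and
$\theta=\log q$, and consider the potential
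\[
  \Phi(\theta)=\log\det(I+\Gamma Q)-y^\top\theta,\qquad\nabla\Phi=\pi-y .
\]

\emph{Every round has $(y-\pi)^\top d\ge\beta/2$.} If the expected cost is too high, then
\[
  c^\top(\pi-y)\ge\eta B-\beta\|c\|_1\ge\beta\|c\|_1,
\]
because $c(R^\star)\le b$ and $\|c\|_1\le nB$. Otherwise $q$ is recorded, and Theorem~\ref{thm:cert} gives
\[
  \sum_{i\in R^\star}a_i-\frac{\pi^\top a}{t}\ \ge\ \rho(R^\star)-\frac{F(q)}{\alpha}\ >\ \zeta .
\]
Hence $\|a\|_1>\zeta$ and $(y-\pi)^\top a\ge\beta\|a\|_1$. Zeroing the entries of $a/\|a\|_1$ below $\xi$
loses at most $3n\xi=\beta/2$. (The division is always defined, since some $h_v\ne0$.)

\emph{The potential falls.} The second derivative of $\Phi$ along $d$ is the variance of
$\sum_{i\in S}d_i$. This is at most $1/4$ at every $\theta$, since $\|d\|_1\le1$. Each round therefore lowers
$\Phi$ by at least $\beta^2/2-\beta^2/8$. To stay in rational arithmetic, round each factor $\exp(\beta d_i)$
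down to $O(\log(n/\beta))$ bits, changing its logarithm by at most $\beta^2/(24n)$. As
$\|\nabla\Phi\|_1\le3n$, the decrease is still at least $\beta^2/4$.

\emph{The potential is bounded.} A weight $q_i$ increases only when $a_i>\xi\zeta$. By \eqref{eq:small} this
requires
\[
  q_i\le\bar q:=\max\{1,\ \omega,\ 8\omega^2\tr C/(\xi\zeta)\}.
\]
So $\theta_i\le1+\log\bar q$ throughout. Since $\det(I+\Gamma Q)\ge1$, it follows that
$\Phi\ge-3n(1+\log\bar q)$. Initially $\Phi\le n\log(1+\tr\Gamma)$. The number of rounds is therefore at most
\begin{equation}\label{eq:rounds}
  4n\beta^{-2}\big(\log(1+\tr\Gamma)+3+3\log\bar q\big),
\end{equation}
and a longer run gives a contradiction. This bound is polynomial in $\mathcal L$ and $1/\eta$, and so are the
bit lengths of the weights.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $F=F(q)$ and $\bar c=\E c(S)$. Lemma~\ref{lem:moments} gives $\Var c(S)\le\eta^3B^2/10$. Call
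$\lambda>0$ \emph{safe} if $\rho(R')\le F+\lambda c(R')$ for all $R'\subseteq\Oc$. By submodularity,
$\lambda_0=\max_i\rho(\{i\})/c_i$ is safe. Given a safe $\lambda$, the following two steps either find the
required placement or show that $\lambda/2$ is safe.

\emph{Conditional expectations.} The function
\[
  Y(R)=\rho(R)-\frac{5\lambda}{\eta^2B}\big(c(R)-\bar c\big)^2
\]
has $\E Y(S)\ge F-\lambda\eta B/2$. Decide the candidates one at a time without lowering the conditional
expectation of $Y$, as in derandomized volume sampling \cite{DR}. To compute these expectations, apply
\eqref{eq:minors} to
\[
  X=(\Gamma+sC)\,Q\,\diag\big(1+rc_i+r^2c_i^2/2\big).
\]
At $s=r=0$, the value and the derivatives $\partial_s,\partial_r,\partial_r^2$ are the weighted sums of $1$,
$\rho(R)$, $c(R)$ and $c(R)^2$ over $T\subseteq R\subseteq J$. Polynomial interpolation computes them
exactly.

We obtain $R$ with $Y(R)\ge F-\lambda\eta B/2$, and in particular $\rho(R)\ge F-\lambda\eta B/2$. Put
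$x=c(R)-\bar c$. Safety gives
\[
  \frac{5x^2}{\eta^2B}\le\frac{\eta B}{2}+\bar c+x\le4B+x .
\]
If $x>\eta B$, the left side exceeds $4B+x/\eta\ge4B+x$. Hence $c(R)\le\bar c+\eta B$.

\emph{Completion.} While $\rho(R)<F$ and some $i\notin R$ has $\Delta_i(R)\ge\lambda c_i/2$, add it. The
additions before the last gain less than $\lambda\eta B/2$ in total, so they cost less than $\eta B$. The last
costs at most $\eta B$. If the loop ends with $\rho(R)\ge F$, we are done. Otherwise, for every $R'$,
\[
  \rho(R')\le\rho(R)+\sum_{i\in R'\setminus R}\Delta_i(R)\le F+\tfrac{\lambda}{2}\,c(R').
\]
Thus $\lambda/2$ is safe, and we start again with it.

\emph{Termination.} Since $F\le\rho(\Oc)$, a failed attempt leaves some $i\notin R$. Then
\[
  \lambda/2>\Delta_i(R)/c_i\ge\lambda_1:=\min_j\Delta_j(\Oc\setminus\{j\})/c_j>0 .
\]
So at most $\log_2(\lambda_0/\lambda_1)$ attempts fail, and this is polynomial in $\mathcal L$.
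\end{proof}

\section{Proof of Proposition~\ref{prop:greedy} (a ceiling for greedy)}\label{app:greedy}

\emph{An idealized instance.} Fix integers $J,K$ and let $\sigma$ be the seed size. There are $K$ clusters
and the budget is $K$. Each cluster offers
\begin{itemize}
\item $J$ small items, each of size $1/(2J)$ and cost $1/(3J+3)$;
\item one medium item, of size $3/4$ and cost $1/3$;
\item one large item, of size $J$ and cost $1$.
\end{itemize}
Let $p_k$ be one plus the total size bought in cluster $k$, and let $f(R)=\sum_k(1-1/p_k)$. Buying all large
items gives $KJ/(J+1)$.

At level $p$, an item of size $s$ and cost $c$ has gain-to-cost ratio $s/(c\,p(p+s))$. Consider a cluster
that contains no seed item.
\begin{itemize}
\item Suppose only small items have been bought and one remains, so $1\le p<3/2$. Its ratio exceeds
$3/(2p^2)>2/3$. The medium and large ratios are at most $3/(2p^2)$.
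\item Once exactly the small items are bought, $p=3/2$. The medium ratio is $2/3$ and the large ratio is
smaller.
\item Once the medium item is also bought, $p=9/4$. The large ratio is below $4/9$.
\end{itemize}
In each comparison the preferred item is also cheaper, so affordability cannot reverse it. Hence greedy buys
a large item in an unseeded cluster only after buying the small and medium items of all unseeded clusters.
An unseeded cluster is worth at most $5/9$ without its large item, and every cluster is worth at most $1$.
From any seed, greedy therefore obtains at most
\[
  \sigma+\frac{5K}{9}+\frac49\Big(K-(K-\sigma)\Big(\frac13+\frac{J}{3J+3}\Big)\Big).
\]
Divided by $KJ/(J+1)$, this tends to $19/27$ as $J,K\to\infty$.

\emph{Realization on a graph.} Let $r$ be a multiple of $4J$ and let $m\ge rJ$. Each cluster is a clique on
$m$ nodes, and single edges join the cliques in a path. An item of size $s$ is a new candidate node adjacent
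to $rs$ nodes of its clique. Put $\kappa=r/m$ and $w(c)=m\sqrt c$. We claim that, for every $R$,
\begin{equation}\label{eq:limit}
  \lim_{m\to\infty}\kappa H(R)=\tr\big(\diag(p_k)+L_{\mathrm{path}}/r\big)^{-1},
\end{equation}
where $L_{\mathrm{path}}$ is the Laplacian of the path on $K$ nodes. Letting $r\to\infty$ then gives
$\kappa\rho(R)\to f(R)$. The analysis above rests on finitely many strict comparisons between ratios, so it
persists for large $r$ and $m$, and the proposition follows.

To prove \eqref{eq:limit}, eliminate the item nodes. The Schur complement on the clique nodes is
$X=L_{\mathrm{cl}}+\kappa I+E$, where $L_{\mathrm{cl}}$ is the Laplacian of the disjoint cliques. The matrix
$E\succeq0$ has bounded norm and is supported on $O(1)$ nodes. It consists of the Laplacian of the joining
edges and one term
\[
  \diag(\one_{N_i})-\frac{\one_{N_i}\one_{N_i}^\top}{M(R)_{ii}}
\]
for each item $i$, with neighbourhood $N_i$. For an item of size $s$, the sum of the entries of this term
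tends to $rs$ if $i\in R$, and to $0$ otherwise. The entries of $X^{-1}$ are $O(1)$, because
$0\prec X^{-1}\preceq(L_{\mathrm{cl}}+\kappa I)^{-1}$. By block inversion the item nodes contribute $O(1)$ to
$H(R)$.

Let the columns of $U$ be the normalized indicators of the cliques. Then
$mU^\top XU\to r\diag(p_k)+L_{\mathrm{path}}$. The block of $X$ on the orthogonal complement is at least
$mI$, and the off-diagonal block has norm $O(m^{-1/2})$. The Schur complement onto the range of $U$ is thus
$U^\top XU+O(m^{-2})$. A second block inversion gives
\[
  \tr X^{-1}=(m+o(m))\,\tr\big(r\diag(p_k)+L_{\mathrm{path}}\big)^{-1}+O(1).
\]
Multiplying by $\kappa=r/m$ proves \eqref{eq:limit}.

\section{Proof of Theorem~\ref{thm:directed} (the directed threshold)}\label{app:directed}

\emph{Submodularity.} Write $M(R)=D_R-A$, with $D_R$ its diagonal part. This is a nonsingular M-matrix, both
in the directed model and under Assumption~\ref{ass:sym}. Hence
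$M(R)^{-1}=\sum_{\ell\ge0}(D_R^{-1}A)^\ell D_R^{-1}$ \cite{BP}, and
\begin{equation}\label{eq:walks}
  H(R)=\sum_{\ell\ge0}\ \sum_{\substack{i_0,\dots,i_\ell\\ i_\ell=i_0}}\
  \prod_{j=1}^{\ell}A_{i_{j-1}i_j}\prod_{j=0}^{\ell}\frac1{M(R)_{i_ji_j}} .
\end{equation}
Each term is a nonnegative constant times $\prod_{i\in R}\phi_i$, for some $\phi_i\in(0,1]$. Such a product
is nonincreasing and supermodular in $R$. So $\rho$ is monotone and submodular, and (i) follows from
\cite{Sviridenko}.

\emph{The coverage gap.} We use Feige's construction \cite[Theorem~5.3 and its proof]{Feige}. For every
$\eta>0$ there is a constant $r\ge2$ for which the following problem is NP-hard. The input is an integer $k$
and a family $\mathcal F$ of subsets of a universe $U$, in which each set has at most $r$ elements and each
element lies in at most $r$ sets. One must distinguish
\begin{itemize}
\item \textsc{yes}: some $k$ sets cover $U$;
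\item \textsc{no}: any $k$ sets cover at most $(1-1/e+\eta)|U|$ elements.
\end{itemize}
The bound $r$ is constant because that proof starts from 3SAT-5, and its numbers of provers and repetitions
and the size of its partition systems depend only on $\eta$.

We may assume $k\le|U|$ and that every element lies in some set. Adding copies of singletons does not change
the optimum, so we may also assume that each $u\in U$ lies in exactly $r$ members $S_1(u),\dots,S_r(u)$ of
$\mathcal F$. Colour $U$ greedily with $r^2$ colours so that elements sharing a set have different colours.

\begin{lemma}[a constant-size gadget]\label{lem:gadget}
There are $m$ and $\Lambda$, depending only on $r$ and $\eta$, and one list of $\Lambda$ tuples in $[m]^r$
for each colour, with the following properties.
\begin{itemize}
\item[\textup{(a)}] Each tuple has distinct entries. If every tuple $\tau$ in every list is made into a
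directed cycle $\tau_1\to\dots\to\tau_r\to\tau_1$, these cycles are the only closed walks of length between
$1$ and $r$.
\item[\textup{(b)}] For each list and all $Y_1,\dots,Y_r\subseteq[m]$, the fraction of its tuples in
$Y_1\times\dots\times Y_r$ is within $\eta$ of $\prod_j(|Y_j|/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
Draw $\Lambda'=\lceil4r/\eta^2\rceil m$ independent uniform tuples per colour. By Hoeffding's inequality, (b)
holds with error $\eta/2$ except with probability at most $2r^22^{rm}e^{-2rm}=o(1)$ as $m\to\infty$.

Call a tuple bad if it repeats an entry, or lies on a cycle of length at most $2r$ in the bipartite incidence
graph of points and tuples. The expected number of tuples with a repeat is $O(1)$. The expected number of
cycles of length $2j$ is at most $(r^2\Lambda')^jm^j(r/m)^{2j}=O(1)$. So some outcome satisfies (b) with
error $\eta/2$ and has $O(1)$ bad tuples. Delete these, and $O(1)$ more to equalize the lists. For large $m$,
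(b) holds with error $\eta$.

A closed walk of length between $1$ and $r$ contains a simple directed cycle. Suppose this cycle uses arcs of
more than one tuple. Merging consecutive arcs of the same tuple gives a closed non-backtracking walk of length
at most $2r$ in the incidence graph, which is impossible. So the cycle is that of one tuple. It has length
$r$ and is the whole walk.
\end{proof}

\emph{Planted cycles.} Form a directed multigraph on the \emph{hubs} $\mathcal F\times[m]$. For each
$u\in U$ and each tuple $\tau$ of its colour, plant the cycle
\[
  (S_1(u),\tau_1)\to\dots\to(S_r(u),\tau_r)\to(S_1(u),\tau_1).
\]
There are $n_c=\Lambda|U|$ planted cycles, and all in- and out-degrees are at most $d=r\Lambda$. A closed
walk of length between $1$ and $r$ projects, by (a), onto the cycle of one tuple. The elements behind its arcs
then have one colour, and consecutive ones share a set, so they coincide. The walk is therefore a planted
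cycle.

Let $\operatorname{cov}(R)$ count the planted cycles that meet a set $R$ of at most $km$ hubs. In the
\textsc{yes} case, all hubs over a cover give $\operatorname{cov}(R)=n_c$. In the \textsc{no} case, let $x_S$
be the fraction of $\{S\}\times[m]$ that lies in $R$, so $\sum_Sx_S\le k$. Property (b), applied to the
complements, gives
\[
  \operatorname{cov}(R)\le\Lambda\sum_{u\in U}\Big(1-\prod_{j=1}^r(1-x_{S_j(u)})\Big)+\eta n_c .
\]
The sum over $u$ is nondecreasing in $x$ and convex along each direction $e_S-e_{S'}$. Pipage rounding
\cite{AS} bounds it by its value at an integral point with at most $k$ ones. Hence
$\operatorname{cov}(R)\le(1-1/e+2\eta)n_c$.

\emph{The swarm.} Replace each arc $i\to i'$ by $X$ relay agents, each fed only by $i'$ and feeding only $i$.
Add private feeders, themselves fed by nobody, until each hub has exactly $dX$ feeders. All weights are $1$.
The candidates are the hubs, with cost $1$ and strength $w$, and the budget is $km$. Put
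\[
  z=\frac1{1+\kappa},\qquad z'=z+\frac1{dX+\kappa},\qquad \vartheta=\frac{zX}{dX+\kappa}\le\frac zd,\qquad
  \phi=\frac{dX+\kappa}{dX+\kappa+w}.
\]
Fix a closed walk of length $\ell\ge1$ on the hubs, with a specified first arc. Collect the terms of
\eqref{eq:walks} that follow it, starting either at its first hub or at a relay of its first arc. For
$R=\varnothing$ they sum to $z'\vartheta^\ell$. The sum is unchanged if the walk avoids $R$, and is multiplied
by at most $\phi$ otherwise. These groups partition the terms of positive length.

Each planted cycle gives $r$ such walks. At most $|R|\ell d^\ell$ closed walks of length $\ell$ meet $R$. The
terms of length zero change by at most $|R|/(dX)$. With $\mu=rz'\vartheta^r$, it follows that
\[
  (1-\phi)\,\mu\operatorname{cov}(R)\ \le\ \rho(R)\ \le\ \mu\operatorname{cov}(R)
  +\mu|R|\Big(\frac{d^r}{r}\sum_{j\ge1}(r+j)z^j+\frac1{dX\mu}\Big).
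\]
Choose $\kappa$ so large that the first term in the bracket is at most $\eta/(2m)$. For this $\kappa$, the
number $\mu$ has a positive limit as $X\to\infty$, so choose $X$ to make the second term at most $\eta/(2m)$.
Finally choose $w$ with $\phi\le\eta$. These choices and the gadget depend only on $\eta$, so the reduction is
deterministic and polynomial, and all degrees are bounded.

Since $|R|\le km\le mn_c$, we have $\rho^\star(km)\ge(1-\eta)\mu n_c$ in the \textsc{yes} case and
$\rho^\star(km)\le(1-1/e+3\eta)\mu n_c$ in the \textsc{no} case. For $\eta<\delta/4$, a
$(1-1/e+\delta)$-approximation distinguishes the two. This proves (ii).

\end{document}
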